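# Multi-Modal Nonlinear Embeddings: A Short Proof of the Performance Bounds and Their Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaya and Vural bound the nearest-neighbor classification error of a supervised multi-modal embedding by $\beta^V$, where $\beta$ is a sum of three exponential terms and $V$ is the number of modalities. We first derive a simpler bound from one triangle inequality and the probability that one ball contains no training sample. It implies their bound, with the original hypotheses and constants, under an explicit condition that always holds for $V\le 4$. We then show that this condition cannot be relaxed: wherever it fails, their statement is false for interpolators learnt from the data. For interpolators fixed in advance, we prove the statement for every $V$. The same approach gives their cross-modal retrieval theorem in a stronger form.

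## I. INTRODUCTION

Many methods for multi-modal data map the training samples of all modalities into one Euclidean space, and extend this map to new samples by interpolation. A new sample is then classified, or used as a query, through its nearest neighbors in that space. Kaya and Vural [1] analyzed this scheme for Lipschitz interpolators. Their main result [1, Theorem 1] states that the misclassification probability decays exponentially in both the number of training samples and the number of modalities.

Their proof introduces a hypothetical observation of the test sample in each modality. It counts the neighbors of that observation with a binomial tail bound and controls their average embedding with a concentration lemma from [2]. It then returns to the observed modality through a linking sample, and finally multiplies the failure probabilities over the modalities.

In this paper, we first give a proof that needs none of these steps. A single training sample of the correct class near the test sample already forces a correct decision. If there are $N$ training samples in the class and each is near the test sample with probability at least $p$, the error is therefore at most $(1-p)^N$. It remains only to compare this number with the bound of [1].

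Our second contribution is to show that nothing is lost in this comparison. **The statement in [1] cannot be proved without restriction, because it is false for learnt interpolators for every $V\ge5$.** We prove it for exactly those pairs $(V,p)$ for which it is true, and give a counterexample for every other pair. If the interpolators are instead taken to be fixed functions, the statement holds for all pairs, and we prove this too.

Section II discusses earlier work. Section III contains the setting and the results, and Section IV concludes. All theorems are proved in the Appendix.

## II. RELATED WORK

The analysis in [1] extends the single-modality analysis of Vural and Guillemot [2], which also underlies the algorithm of Örnek and Vural [3]. The exponential bounds in these works rest on averages of the embeddings over a neighborhood. We know of no other proof, and no earlier correction, of [1, Theorem 1].

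The result closest to our argument is the first theorem of [2, Sec. 2.2]. It treats a linear classifier under the same relation between radius, Lipschitz constant and margin that we use, and obtains an error of order $1/N$ from covering numbers. The principle that a nearby training sample certifies a test sample is also the basis of the robustness framework of Xu and Mannor [4]. Margins, Lipschitz constants and nearest neighbors are related by von Luxburg and Bousquet [5].

The probabilistic ingredients are classical as well. The probability of an empty ball appears in the analysis of Cover and Hart [6]. Its average is the expected missing mass in a metric space, studied by Berend and Kontorovich [7] and by Maurer [8], who also derives learning bounds from the missing mass. Replacing a training observation by the test observation is a standard device in stability arguments [9]. Our contribution is to show that these tools suffice for the bounds of [1], and to determine when the classification bound is valid.

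## III. PERFORMANCE BOUNDS FOR SUPERVISED MULTI-MODAL EMBEDDINGS

We first recall the model and the statement of [1], and then treat classification and retrieval in turn.

### A. Notation and Setting

Each sample $x$ has a class $C(x)$ and an observation $x^{(u)}$ in a Hilbert space $H^{(u)}$ for each modality $u=1,\dots,V$. Observations of class $m$ in modality $u$ have law $\nu_m^{(u)}$, which is carried by its bounded support $\mathcal M_m^{(u)}$. The training observations $x_i^{(u)}$ are independent across samples and modalities. They are embedded as $y_i^{(u)}=f^{(u)}(x_i^{(u)})\in\mathbb R^d$, where the interpolators $f^{(u)}:H^{(u)}\to\mathbb R^d$ may depend on the training set.

Fix a class $m$, and let $x_1,\dots,x_N$ be training samples of that class. Writing $B_\delta(a)$ for the open ball of radius $\delta>0$ around $a$, set

$$
p=\min_{u}\ \inf_{a\in\mathcal M_m^{(u)}}\nu_m^{(u)}\big(B_\delta(a)\big).
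$$

The quantities $N$ and $p$ are called $N_m$ and $\eta_{m,\delta}$ in [1].

A test sample $x$ of class $m$ is observed in one modality $v$, as $x^{(v)}\sim\nu_m^{(v)}$, independently of the training set. We denote its embedding by

$$
z=f^{(v)}(x^{(v)}).
$$

The estimate $\hat C(x)$ is the class of the point nearest to $z$ among all the $y_i^{(u)}$, with ties broken arbitrarily.

The hypotheses of [1, Theorem 1], which we call **(H)**, are the following. Every $f^{(u)}$ is $L$-Lipschitz. For all training samples $x_i,x_j$ and all modalities $u,w$,

- **(P1)** $\|y_i^{(w)}-y_i^{(u)}\|\le\eta$;
- **(P2)** $\|y_i^{(u)}-y_j^{(u)}\|\le R_\delta$ if $C(x_i)=C(x_j)$ and $\|x_i^{(u)}-x_j^{(u)}\|\le2\delta$;
- **(P3)** $\|y_i^{(w)}-y_j^{(u)}\|>\gamma$ if $C(x_i)\ne C(x_j)$.

The constants $L,\epsilon>0$, $\eta,R_\delta\ge0$ and $Q\ge1$ satisfy

$$
6L\delta+2\sqrt d\,\epsilon+2R_\delta+2\eta\le\gamma,\qquad Q<Np. \tag{1}
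$$

As in the proof in [1], probabilities refer to the joint draw of the training set and the test sample. The constants are deterministic, and hypotheses on the embedding are assumed to hold for almost every training set. With

$$
\beta=\exp\Big(-\frac{2(Np-Q)^2}{N}\Big)+2d\exp\Big(-\frac{Q\epsilon^2}{2L^2\delta^2}\Big)+(1-p)^Q,
$$

the assertion of [1, Theorem 1] is that (H) implies

$$
P\big(\hat C(x)\ne m\big)\le\beta^V. \tag{2}
$$

### B. Analysis of Classification and Retrieval Performance

#### 1) Multi-Modal Classification Performance

The validity of (2) is governed by the following condition.

**Definition 1.** A pair $(V,p)$ with $0<p\le1$ is *admissible* if $p>1/2$, or if

$$
2\,\big(\max\{Vp-1,\,0\}\big)^2\le -V\ln(1-p). \tag{3}
$$

Every pair with $Vp\le2$ is admissible, since $2(t-1)^2\le t$ for $1\le t\le2$ and $p\le-\ln(1-p)$. Hence **every pair with $V\le4$ is admissible**, because then either $p>1/2$ or $Vp\le2$. This includes the case $V=2$ of all the experiments in [1].

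Our main result is the following.

**Theorem 1.** *If (P3) holds, $f^{(v)}$ is $L$-Lipschitz and $2L\delta\le\gamma$, then*

$$
P\big(\hat C(x)\ne m\big)\le(1-p)^N. \tag{4}
$$

*Under (H), the bound (2) holds in each of the following cases:*

*(a) $VQ\le N$;*

*(b) the pair $(V,p)$ is admissible;*

*(c) the interpolators are fixed functions that do not depend on the training set.*

The bound (4) expresses the compromise between class separation and interpolator regularity identified in [1] and [2]. It requires neither (P1) nor (P2), and involves neither $\epsilon$, $Q$ nor $d$. Independence between modalities is used only in case (c). That case covers all values of the parameters, but excludes interpolators fitted to the training set.

The next result shows that, for learnt interpolators, case (b) cannot be extended to any further pair.

**Theorem 2.** *For every pair $(V,p)$ that is not admissible, there are a two-class problem with these values of $V$ and $p$, and a rule for learning the interpolators, such that (H) holds and (2) fails. For $p=1/2$ and any $V\ge5$, one can take $N=50$ and $Q=11$.*

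The step that fails in the proof in [1] is the product over modalities. Each of the $V$ success events used there requires a training sample of class $m$ within distance $\delta$ of $x^{(v)}$ in the observed modality $v$. When there is no such sample, all $V$ events fail together. They are therefore not independent in general, even though the modalities are.

The examples behind Theorem 2 have error $p(1-p)^N+(1-p)p^N$ for any $p\le1/2$, whatever the value of $V$. Thus (4) is attained at $p=1/2$, and its exponential rate in $N$ is optimal for every $0<p\le1/2$. In particular, (H) alone does not make the error decrease as training modalities are added.

#### 2) Cross-Modal Retrieval Performance

Now let $x^{(v)}$ be a query, and let the training set contain exactly $N$ samples of class $m$, which are the relevant ones. For a target modality $u$, the algorithm returns the $K$ training samples whose embeddings $y_i^{(u)}$ are nearest to $z$. If $T$ of them are relevant, the precision is $T/K$ and the recall is $T/N$.

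**Theorem 3.** *Suppose that (P1) and (P3) hold for $w=v$ and the target modality $u$, that $f^{(v)}$ is $L$-Lipschitz, and that $2L\delta+\eta\le\gamma$. Let $1\le Q<Np$. Then, with probability at least*

$$
1-\exp\Big(-\frac{2(Np-Q)^2}{N}\Big),
$$

*the following hold:*

- *if $K\le Q$, the precision is $1$ and the recall is $K/N$;*
- *if $K>Q$, the precision is at least $Q/K$ and the recall is at least $Q/N$.*

This contains [1, Theorem 2] in full. That theorem gives the same precision and recall under the stronger condition (1), and with the smaller probability $1-\beta$.

## IV. CONCLUSION

We have derived the classification bound of Kaya and Vural from the presence of one training sample near the test sample in the observed modality. For learnt interpolators, this proves the bound for all admissible pairs $(V,p)$, and the bound is false in general for every other pair. The estimate $(1-p)^N$ is a valid replacement in all cases. The retrieval bound holds without restriction. The conclusion of [1] that class separation must be balanced against interpolator regularity is unaffected.

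## APPENDIX

### Proof of Theorem 1

We use the following lemma, which is verified right after this proof.

**Lemma 1.** *Let $f^{(v)}$ be $L$-Lipschitz, and let (P3) hold for $w=v$ and a modality $u$. If a training sample $x_i$ of class $m$ satisfies $\|x_i^{(v)}-x^{(v)}\|\le r$, then*

$$
\|z-y_i^{(v)}\|\le Lr,\qquad\text{and}\qquad \|z-y_j^{(u)}\|>\gamma-Lr\quad\text{whenever } C(x_j)\ne m.
$$

In particular, if (P3) holds for all $u$ and $2Lr\le\gamma$, one such sample forces $\hat C(x)=m$.

*Proof of the theorem.* Let

$$
A=\{\,i\le N:\ x_i^{(v)}\in B_\delta(x^{(v)})\,\}.
$$

By Lemma 1 with $r=\delta$, an error can occur only if $A$ is empty. Given $x^{(v)}$, the $N$ indices belong to $A$ independently, each with probability at least $p$. Hence $P(A=\emptyset)\le(1-p)^N$, which proves (4).

Now assume (H). By (1) we have $4L\delta\le\gamma$, so (4) applies.

(a) If $VQ\le N$, the third term of $\beta$ gives $\beta^V\ge(1-p)^{VQ}\ge(1-p)^N$.

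(b) If $p>1/2$, the balls $B_\delta(x^{(v)})$ and $B_\delta(x_1^{(v)})$ almost surely both have $\nu_m^{(v)}$-measure above $1/2$, so they intersect. Lemma 1 with $r=2\delta$ then shows that the error probability is zero.

Otherwise (3) holds, and by (a) we may assume $VQ>N$. Then $0<Np-Q<N(Vp-1)/V$, so the first term of $\beta$ and (3) give

$$
\beta^V\ge\exp\Big(-\frac{2V(Np-Q)^2}{N}\Big)\ge\exp\Big(-\frac{2N(Vp-1)^2}{V}\Big)\ge(1-p)^N.
$$

(c) The case $V=1$ is covered by (a), so let $w\ne v$ be another modality. Replace the single training observation $x_1^{(v)}$ by $x^{(v)}$. By independence, the law of the training set is unchanged, so (P1) and (P3) still hold almost surely. Since the interpolators are fixed, the only change in the embedding is that $y_1^{(v)}$ becomes $z$. Thus, almost surely,

$$
\|z-y_1^{(w)}\|\le\eta\le\gamma<\|z-y_j^{(u)}\|
$$

for all $u$ and all $j$ with $C(x_j)\ne m$. The points $y_1^{(w)}$ and $y_j^{(u)}$ also belong to the original embedding, so the error probability is zero. ∎

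### Proof of Lemma 1

The first inequality is the Lipschitz property of $f^{(v)}$. The second follows from it and (P3):

$$
\|z-y_j^{(u)}\|\ge\|y_i^{(v)}-y_j^{(u)}\|-\|z-y_i^{(v)}\|>\gamma-Lr. \qquad ∎
$$

### Proof of Theorem 2

*The example.* Let $0<p\le1/2$, and take

$$
H^{(u)}=\mathbb R,\quad d=L=1,\quad \delta=\eta=R_\delta=\tfrac1{28},\quad \epsilon=2\delta,\quad \gamma=\tfrac12 .
$$

The first condition in (1) then holds with equality.

For $k=0,1,2$, let $U_k$ be the uniform law on $I_k=[2k,\,2k+\delta/2]$. In every modality, give the class $m=1$ the law $pU_1+(1-p)U_2$, and give class 2 the law $U_0$. A ball of radius $\delta$ centered in one of the three intervals contains that interval and misses the other two. The smallest ball measure for class 1 is therefore $p$, as required.

Draw $N$ training samples of class 1 and any positive number of class 2. Let $S^{(u)}$ be the union of those intervals that contain a class-1 training observation in modality $u$, and learn

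$$
f^{(u)}(t)=\max\{0,\ 1-\operatorname{dist}(t,S^{(u)})\}.
$$

This function is $1$-Lipschitz. It equals $1$ on $S^{(u)}$ and $0$ on the remaining intervals. All class-1 training observations are thus embedded at $1$, and all class-2 training observations at $0$. So (P1)–(P3) hold, and (H) is satisfied for any $Q$ with $1\le Q<Np$.

A test sample of class 1 is misclassified exactly when $x^{(v)}\notin S^{(v)}$. Hence

$$
P\big(\hat C(x)\ne1\big)=p(1-p)^N+(1-p)p^N. \tag{5}
$$

*Failure of (2).* Suppose that $(V,p)$ is not admissible. Then $p\le1/2$, so $\lambda:=-\ln(1-p)\le\ln2$. The failure of (3) means that $p>1/V$ and $2V(p-1/V)^2>\lambda$. By continuity, there is a rational $q\in(1/V,\,p)$ with $2V(p-q)^2>\lambda$. Consequently,

$$
c=\min\{2(p-q)^2,\ \lambda q\}\quad\text{satisfies}\quad Vc>\lambda .
$$

Take $N$ such that $Q=qN$ is a positive integer. Then $1\le Q<Np$, and since $\lambda<2$,

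$$
\beta=e^{-2(p-q)^2N}+2e^{-2qN}+e^{-\lambda qN}\le4e^{-cN}.
$$

For all sufficiently large such $N$, we obtain

$$
\beta^V\le4^Ve^{-VcN}<p\,e^{-\lambda N}=p(1-p)^N .
$$

By (5), the bound (2) fails.

Finally, for $p=1/2$, $N=50$ and $Q=11$, the error (5) equals $2^{-50}$, while

$$
\beta=e^{-7.84}+2e^{-22}+2^{-11}<8.9\times10^{-4}<2^{-10}.
$$

So $\beta^V<2^{-50}$ for every $V\ge5$. ∎

### Proof of Theorem 3

Hoeffding's inequality [10] states that a binomial variable $S$ with $N$ trials satisfies $P(S\le \mathbb ES-t)\le e^{-2t^2/N}$ for all $t\ge0$. Let $A$ be as in the proof of Theorem 1. Given $x^{(v)}$, the variable $|A|$ is binomial with $N$ trials and mean at least $Np$. Taking $t=Np-Q$ gives

$$
P(|A|<Q)\le\exp\Big(-\frac{2(Np-Q)^2}{N}\Big).
$$

Suppose now that $|A|\ge Q$. For $i\in A$ and $C(x_j)\ne m$, Lemma 1 and (P1) give

$$
\|z-y_i^{(u)}\|\le L\delta+\eta\le\gamma-L\delta<\|z-y_j^{(u)}\|.
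$$

Every sample indexed by $A$ is thus ranked ahead of every irrelevant sample. Therefore $T\ge\min\{K,Q\}$. Since also $T\le K$, the stated precision and recall follow. ∎
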